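# The Price of a Short Horizon: A Step Size Condition Analysis of Lookahead Tuning for SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning rates are often tuned by minimizing the expected loss $K$ steps ahead. Wu, Ren, Liao and Grosse (2018) found that this yields steps that are far too small, and named the effect *short-horizon bias*. We determine its cost on noisy quadratics and the horizon needed to remove it. Let $n_\star=\sigma^2/(\mu\varepsilon)$ be the number of iterations in which a tuned schedule reaches loss $\varepsilon$, and let $\kappa$ be the condition number. For every horizon $K\le c\,n_\star/\log\kappa$, exact lookahead needs $\Theta(\kappa n_\star)$ iterations, the same as one-step greedy tuning. Matching the tuned schedule requires a horizon proportional to the whole run. On convex quadratics, horizons up to $cT^{2/3}/\log T$ leave error $\Omega(T^{-1/3})$, where a constant step gives $O(T^{-1/2})$. The proof uses a step size condition under which the noise-driven part of the gradient is self-correcting. The same factor $\kappa$ is lost by greedily tuned momentum and by every batch size rule that enforces sufficient decrease.

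## 1 Introduction

A natural way to tune stochastic gradient descent (SGD) is to look ahead. One unrolls $K$ steps, chooses the step sizes that minimize the expected loss at the end, executes some of them, and repeats. The case $K=1$ is greedy line search, and larger $K$ is what truncated meta-optimization aims to compute.

Wu et al. (2018) showed experimentally that this procedure underestimates the learning rate by orders of magnitude, even with $K=100$. They reproduced the effect numerically on a noisy quadratic and identified it as a basic obstacle to meta-optimization. To our knowledge, its dependence on the horizon has remained unknown even in that model.

Consider $f(x)=\frac12x^\top Ax$ with $\mu I\preceq A\preceq LI$, gradient noise of total variance at most $\sigma^2$, and target loss $\varepsilon$. Set
$$\kappa=\frac L\mu,\qquad n_\star=\frac{\sigma^2}{\mu\varepsilon}.$$
For small $\varepsilon$, a standard decaying schedule reaches the target in $\lceil n_\star\rceil$ steps. We ask two questions.

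> **Problem 1.** *How much slower is $K$-step lookahead, and how large must $K$ be for the slowdown to disappear?*
>
> **Problem 2.** *Can a short-sighted rule avoid the slowdown by also tuning the momentum or the batch size?*

> **Answer to Problem 1: the horizon must be comparable to the run.** For small $\varepsilon$ and an absolute constant $c>0$, the worst-case number of iterations is:
>
> | Horizon | Iterations |
> |---|---|
> | $1\le K\le c\,n_\star/\log(2\kappa)$ | $\Theta(\kappa n_\star)$ |
> | any $K\le c\,n_\star$ | $\Omega\big(n_\star\min\{\kappa,2^{c n_\star/K}\}\big)$ |
> | $K=\lceil n_\star\rceil$ | at most $\lceil n_\star\rceil$ |
>
> The lower bounds hold even if the planner knows the Hessian, the noise covariance and the current error. See Theorems 7 and 8.

> **Answer to Problem 2: neither helps.** The greedy step size and momentum of Wu et al. need $\Theta(\kappa n_\star)$ iterations. Any choice of step sizes and batch sizes satisfying an Armijo condition in expectation needs $\Omega(\kappa n_\star)$ samples. See Theorems 10 and 11.

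Our approach comes from the analysis of suspicious alignment by Deng et al. (2026). They track the share of the gradient lying in the dominant Hessian subspace, derive state-dependent critical step sizes for it, and show that a large share corrects itself. They also show that each spectral block has its own threshold for decreasing the loss.

In their work the step size is an input. Here it is chosen from the state, which closes a feedback loop. We show that whenever noise accounts for most of the gradient, the planner's step is below the threshold that would sustain that noise. The step is therefore held at a level set by the small gradient in the flat directions.

## 2 Related Work

**Short-Horizon Bias.** Schaul et al. (2013) derived greedy learning rates for the noisy quadratic. Wu et al. (2018) added momentum and showed that greedy tuning is optimal in the deterministic and spherical cases. The qualitative explanation of its failure elsewhere is also theirs: suppressing fluctuations in sharp directions pays off sooner than moving along flat ones. The closest rigorous result we know is that of Collins-Woodfin et al. (2024). In a high-dimensional limit of least squares, they show that idealized one-step line search can be arbitrarily slower than the best fixed step. Our worst-case bounds are non-asymptotic, tight, and extend to long horizons. Metz et al. (2019) and Vicol et al. (2021) develop practical methods for coping with truncation.

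**Ill-conditioned Landscapes.** Song et al. (2025) observed that SGD gradients align with the dominant subspace although progress comes from the bulk. Deng et al. (2026) explain this on quadratics. Neither paper studies learning rate tuning by lookahead.

**Adaptive Batch Sizes.** The norm test (Byrd et al., 2012) and the augmented inner product test (Bollapragada et al., 2018) enlarge the batch until descent is assured. Byrd et al. obtain a sample bound of order $\kappa n_\star$ for geometrically growing batches. We show that the factor $\kappa$ is unavoidable under sufficient decrease. Shen and Li (2026) study the limits of batching and averaging when the learning rates are prescribed.

## 3 Preliminary

### 3.1 Common Notation

The matrix $A$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. Sums over $\lambda$ run over the set $\Lambda$ of distinct eigenvalues, and $\Pi_\lambda$ is the projector onto the eigenspace of $\lambda$. Norms are Euclidean.

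### 3.2 Setup and Assumptions

**Quadratic Loss and Noise.** A gradient query at $x$ returns $Ax+\xi$, with independent noise $\xi\sim\mathcal N(0,\Sigma)$ and $\Sigma\neq0$. Define
$$\sigma_\lambda^2=\operatorname{Tr}(\Pi_\lambda\Sigma),\qquad N=\operatorname{Tr}(A\Sigma),\qquad \nu=\min_{\lambda_d\le u\le\lambda_1}\sum_\lambda\sigma_\lambda^2\min\Big\{\frac\lambda u,\frac u\lambda\Big\}.$$
Thus $\nu$ is the noise level at the quietest curvature scale. Taking $u=\lambda_1$ gives $0<\nu\le N/\lambda_1$.

The class $\mathcal C(\mu,L,\sigma,\Delta)$ consists of all instances, in any dimension, with $\mu I\preceq A\preceq LI$, $\operatorname{Tr}\Sigma\le\sigma^2$ and $f(x_0)\le\Delta$.

**Definition 1 (Plan).** A plan of horizon $K$ consists of step sizes $\eta_0,\dots,\eta_{K-1}\ge0$ and weights $0\le w_{j+1,j}\le\dots\le w_{K,j}=1$. From a point $x$ it generates
$$x^{(i)}=x-\sum_{j<i}w_{ij}\,\eta_j\,g^{(j)},\qquad g^{(j)}=Ax^{(j)}+\xi_j .$$
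Its predicted loss is $J(\eta)=\mathbb E f(x^{(K)})$. We write $S=\sum_j\eta_j$ and $\eta_{\max}=\max_j\eta_j$.

Plain SGD is the case $w\equiv1$. Heavy-ball momentum with nonnegative coefficients and an initially empty buffer is also a plan, with $\eta_j$ the total weight given to the $j$-th gradient. Step sizes have no upper limit.

**Definition 2 (Lookahead Method).** A plan is *admissible* if

1. $J(\eta)\le J(0)$, and
2. either $\eta=0$, or $\partial_jJ(\eta)\le0$ for some $j$ with $\eta_j=\eta_{\max}$.

A *$K$-lookahead method* works in rounds. In each round it chooses an admissible plan and a number $M\in\{1,\dots,K\}$, and then executes the first $M$ steps. The method is *open-loop* if its choices are deterministic and $J$ is an unconditional expectation, as in the quadratic analysis of Wu et al. It is *closed-loop* if its choices and $J$ are conditional on the past.

Any minimizer of $J$ over a family closed under the caps $\eta\mapsto\min(\eta,a)$, $a\ge0$, is admissible. The cap $a=0$ gives condition 1, and a cap slightly below $\eta_{\max}$ gives condition 2. This covers optimization over all nonnegative schedules, over a box, over nonincreasing schedules, and over one constant learning rate. The weights $w$ may be optimized too.

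The closed-loop lower bounds use concentration, for which we need the following.

**Assumption 3 (Spread Noise).** Every eigenspace of $A$ has dimension at least $k$, and $\Sigma$ acts on each as a multiple of the identity.

**Why this Model?** The planner evaluates $J$ exactly. Any slowdown is therefore caused by the horizon alone, with no estimation error involved.

## 4 Step Size Condition Theory

Let $G=\mathbb E\|Ax\|^2$ at the start of a round, under the same expectation that defines $J$.

**Theorem 4 (Collapse to the Greedy Step).** *Let $0<\delta\le1/20$. If $G<\delta\nu/(8K)$, then every admissible plan satisfies*
$$\lambda_1S<\delta,\qquad \eta_{\max}\le\frac{G}{(1-3\delta)N}.$$

The proof is in Appendix A.2.

**Interpretation.** The one-step greedy step size is at least $G/(N+\lambda_1G)$, and here $\lambda_1G\le\delta N/8$. So no planned step exceeds $1+4\delta$ times the greedy one. A planner might hope to take large steps early and anneal before the window ends. But total step $S$ gains at most $GS$, while it leaves noise of order $\nu S/K$ in directions of curvature near $1/S$. Annealing within the window cannot remove that noise.

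Theorem 4 concerns one round. Noise could still inflate $G$ over many rounds, and with it the step size. The next theorem rules this out.

**Theorem 5 (Self-Correction).** *Let $\gamma=\|Ax_0\|>0$ and suppose $K\gamma^2\le\nu/13000$. Then every step size of an open-loop $K$-lookahead method is at most*
$$\bar\eta=96\gamma^2/N .$$
*Under Assumption 3, the same holds for the first $T$ steps of a closed-loop method with probability at least $1-|\Lambda|(T+1)e^{-k/120}$.*

**Corollary 6 (Stalling).** *In the setting of Theorem 5, let $x_0$ lie in the eigenspace of $\lambda_d$. If $T\le N/(768\lambda_d^2f(x_0))$, then*
$$\mathbb Ef(x_T)\ge f(x_0)/8 .$$
*In the closed-loop case we require $k\ge\max\{1536,\,120\log(4|\Lambda|(T+1))\}$.*

Both proofs are in Appendix A.2.

**Interpretation.** Let $z$ be the noise-driven part of the iterate, and call $h_\lambda=\lambda\|\Pi_\lambda z\|^2/\sigma_\lambda^2$ the *temperature* of an eigenspace. One SGD step lowers its expected temperature exactly when
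$$0<\eta<\frac{2h_\lambda}{1+\lambda h_\lambda}.$$
This is the projected-update threshold of Deng et al., applied to one eigenspace. If the gradient is mostly noise-driven, then $G/N$ is close to a weighted average of the temperatures. The planner's step is then at most about half the threshold of the hottest eigenspace, which therefore cools.

**Example.** The noisy quadratic model of Zhang et al. (2019) has $\lambda_i=1/i$ and $\Sigma=A$, so $\nu\ge1/2$ and $N\ge1$. Start on the last eigenvector with loss $16\varepsilon\le1$. Every open-loop method with $K\le c\,d/\varepsilon$ needs $\Omega(d^2/\varepsilon)$ steps to reach loss $\varepsilon$. The schedule of Theorem 8(b) needs $O(d\log d/\varepsilon)$.

## 5 Iteration Complexity of Lookahead

**Theorem 7 (Lower Bound).** *Let $\Delta\ge16\varepsilon$ and $K\le2^{-21}n_\star$. There is an instance in $\mathcal C(\mu,L,\sigma,\Delta)$, with $\Sigma$ proportional to $A$, on which every open-loop or closed-loop $K$-lookahead method has $\mathbb Ef(x_T)\ge2\varepsilon$ for all*
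$$T\le2^{-17}\,n_\star\min\Big\{\kappa,\;2^{\,n_\star/(2^{21}K)}\Big\}.$$

**Theorem 8 (Upper Bounds).** *Suppose a method executes whole windows, and each of its plans has predicted loss no larger than that of any SGD plan in $[0,1/L]^K$. On $\mathcal C(\mu,L,\sigma,\Delta)$:*

*(a) for every positive multiple $T$ of $K$,*
$$\mathbb Ef(x_T)\le\frac{\kappa^2\Delta}{T^2}+\frac{N}{2\mu^2T};$$

*(b) after the first window,*
$$\mathbb Ef(x_K)\le\frac{\kappa^2\Delta}{K^2}+\frac{\operatorname{Tr}\Sigma}{2\mu K}.$$

*The bound in (b) also holds for the fixed schedule $\eta_t=1/(\mu(t+\kappa))$.*

The proofs are in Appendix A.3.

**Summary.** Suppose $\varepsilon$ is small enough that $n_\star\ge\kappa\sqrt{2\Delta/\varepsilon}$. Since $N\le L\sigma^2$, part (a) reaches loss $\varepsilon$ within $\kappa n_\star+K$ steps. This matches Theorem 7 for all $K\le2^{-21}n_\star/\log_2(2\kappa)$. Part (b) reaches the target in one window of length $\lceil n_\star\rceil$. Conversely, for $C\ge1$ and $\kappa\ge2^{17}C$, finishing within $Cn_\star$ steps requires $K=\Omega(n_\star/\log(2C))$.

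**Remark (Convex Case).** Take $L=\sigma=1$, $\varepsilon=2^{-9}T^{-1/3}$ and $\mu=32\varepsilon$. The instance constructed for Theorem 7 then has $\|x_0\|=1$. Every horizon $K\le cT^{2/3}/\log T$ leaves error $\Omega(T^{-1/3})$, whereas the constant step $T^{-1/2}$ gives $O(T^{-1/2})$.

The slowdown does not depend on a specially chosen instance or starting point.

**Theorem 9 (Late Phase).** *Fix any instance with $\sigma_{\lambda_d}>0$ and $\Pi_{\lambda_d}x_0\ne0$, and any $K$. Every open-loop $K$-lookahead method satisfies, along the ends of its rounds,*
$$\limsup_{t\to\infty}\;t\,\mathbb Ef(x_t)\ \ge\ \frac{\operatorname{Tr}(A\Sigma)}{8\lambda_d^2}.$$

The proof is in Appendix A.3.

**Interpretation.** By Theorem 8(a), this constant is sharp within a factor of four, and it does not depend on $K$. The fixed schedule has constant at most $\operatorname{Tr}\Sigma/(2\lambda_d)$. On each instance, lookahead therefore loses at least the factor $\bar\lambda/(4\lambda_d)$, where $\bar\lambda=\operatorname{Tr}(A\Sigma)/\operatorname{Tr}\Sigma$ is the average curvature seen by the noise.

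## 6 Behavioral Analysis of Momentum and Batch Size Rules

Definition 1 empties the momentum buffer between rounds. The greedy rule of Wu et al. keeps it:
$$v_{t+1}=\beta_tv_t-\alpha_t(Ax_t+\xi_t),\qquad x_{t+1}=x_t+v_{t+1},\qquad v_0=0,$$
where the deterministic pair $(\alpha_t,\beta_t)\in\mathbb R^2$ minimizes $\mathbb Ef(x_{t+1})$.

**Theorem 10 (Greedy Momentum).** *Let $\Delta\ge16\varepsilon$ and $n_\star\ge128$. On a two-dimensional instance in $\mathcal C(\mu,L,\sigma,\Delta)$, this rule has $\mathbb Ef(x_T)\ge4\varepsilon$ for all $T\le\kappa n_\star/512$. It also satisfies the upper bound of Theorem 8(a).*

For batch sizes we consider a wider class of updates. A *round of depth $K$* chooses, as functions of the past, a number of samples $B$ and real polynomials $q_1,\dots,q_B$ of degree less than $K$. It moves to
$$x^+=x-\sum_{j=1}^Bq_j(A)(Ax+\xi_j).$$
Depth one includes mini-batch SGD. Depth $K$ includes every linear method that starts at $x$ and uses $K$ sequential batches, with coefficients of any sign. The round has *sufficient decrease* with constant $c_0\in(0,1)$ if, conditionally on the past,
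$$\mathbb Ef(x^+)\le f(x)+c_0\,\mathbb E\langle\nabla f(x),x^+-x\rangle .$$

**Theorem 11 (Price of Sufficient Decrease).** *Let $\Delta\ge16\varepsilon$.*

*(a) There is an instance in $\mathcal C(\mu,L,\sigma,\Delta)$ on which every sequence of such rounds with sufficient decrease ends at expected loss at least $4\varepsilon$, whenever its expected number of samples is at most*
$$\frac{c_0\,\kappa n_\star}{128(2K-1)^2}.$$

*(b) Fix $B$, and let each round minimize $\mathbb Ef(x^+)$ over all polynomials of degree less than $K$. With $\kappa'=2(1+\kappa/K^2)$, the expected loss after $r$ rounds is at most*
$$\frac{\kappa'^2\Delta}{r^2}+\frac{\kappa'\sigma^2}{\mu Br}.$$

Both theorems are proved in Appendix A.4.

**Interpretation.** Minimizing the expected loss over any family of updates closed under shrinking gives $c_0=1/2$. So does any batch rule ensuring $\mathbb E\|g\|^2\le(1+\theta^2)\|\nabla f\|^2$ with $\eta\le1/(L(1+\theta^2))$. This includes the exact-variance norm test and augmented inner product test. At depth one, all these rules need $\Omega(\kappa n_\star)$ samples.

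For $K\le\sqrt\kappa$ and small $\varepsilon$, the two parts give sample complexity $\Theta(\kappa n_\star/K^2)$ for unrestricted polynomial filters. This count excludes products with $A$. Such filters remove the bias at depth $\sqrt\kappa$, whereas learning rate tuning needs a horizon of order $n_\star$.

## 7 Conclusion

On noisy quadratics, looking further ahead does not improve the worst-case complexity of learning rate tuning until the horizon is within a logarithmic factor of the optimal run length. Once the gradient is below the noise that one window can average out, the planner takes greedy-sized steps, and self-correction keeps it there.

Some cases remain open. For horizons between $n_\star/\log\kappa$ and $n_\star$ we have no matching upper bound. We treat a momentum buffer carried between rounds only for $K=1$, and we do not treat objectives that average the loss over the window. The constants are not optimized, and we report no experiments.

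## References

- R. Bollapragada, R. Byrd, J. Nocedal. Adaptive sampling strategies for stochastic optimization. *SIAM J. Optim.*, 2018.
- R. Byrd, G. Chin, J. Nocedal, Y. Wu. Sample size selection in optimization methods for machine learning. *Math. Program.*, 2012.
- E. Collins-Woodfin, I. Seroussi, B. García Malaxechebarría, A. Mackenzie, E. Paquette, C. Paquette. The high line: Exact risk and learning rate curves of stochastic adaptive learning rate algorithms. *NeurIPS*, 2024.
- S. Deng, B. Liao, Z. Ouyang, T. Pang, M. Song, Y. Yang. Suspicious alignment of SGD: A fine-grained step size condition analysis. arXiv:2601.11789, 2026.
- L. Metz, N. Maheswaranathan, J. Nixon, D. Freeman, J. Sohl-Dickstein. Understanding and correcting pathologies in the training of learned optimizers. *ICML*, 2019.
- M. Riesz. Eine trigonometrische Interpolationsformel und einige Ungleichungen für Polynome. *Jahresber. DMV*, 1914.
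- T. Schaul, S. Zhang, Y. LeCun. No more pesky learning rates. *ICML*, 2013.
- J. Shen, X. Li. Minimax limits of adaptive averaging and batching in SGD. arXiv:2612.34814, 2026.
- M. Song, K. Ahn, C. Yun. Does SGD really happen in tiny subspaces? *ICLR*, 2025.
- P. Vicol, L. Metz, J. Sohl-Dickstein. Unbiased gradient estimation in unrolled computation graphs with persistent evolution strategies. *ICML*, 2021.
- Y. Wu, M. Ren, R. Liao, R. Grosse. Understanding short-horizon bias in stochastic meta-optimization. *ICLR*, 2018.
- G. Zhang et al. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. *NeurIPS*, 2019.

## Appendix A Proof of Theorems

### A.1 Response of a Plan

**Lemma 12.** *For $0\le j<i\le K$, define polynomials in $\lambda$, by downward recursion on $j$, through*
$$m_{ij}=w_{ij}-\lambda\sum_{j<l<i}q_{il}w_{lj},\qquad q_{ij}=\eta_jm_{ij},\qquad P_i=1-\lambda\sum_{j<i}q_{ij}.$$
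*Then:*

*(i) $x^{(i)}=P_i(A)x-\sum_{j<i}q_{ij}(A)\xi_j$, and $\partial x^{(K)}/\partial\eta_j=-m_{Kj}(A)g^{(j)}$.*

*(ii) If $\lambda S\le1$, then $(1-\lambda S)w_{ij}\le m_{ij}\le w_{ij}$ and $1-\lambda S\le P_i\le1$.*

*(iii) For every $\lambda>0$, $\ \lambda\sum_j|q_{Kj}|\ge\frac12\min\{1,\lambda S\}$.*

**Proof.** (i) Work in one eigencoordinate. Let $W=(w_{ij})$ be strictly lower triangular, and let $D=\operatorname{diag}(\eta_0,\dots,\eta_{K-1},0)$. Put $a_i=x-x^{(i)}$ and $b_j=\lambda x+\xi_j$. Then $g=b-\lambda a$ and $a=WDg$. Hence $a=\Gamma Db$, where
$$\Gamma=(I+\lambda WD)^{-1}W=W(I+\lambda DW)^{-1}.$$
The second expression gives $\Gamma=W-\lambda\Gamma DW$, so $\Gamma_{ij}=m_{ij}$. This is the formula for $x^{(i)}$. Differentiating $a=WD(b-\lambda a)$ gives $\partial a=\Gamma(\partial D)g$, which is the formula for the derivative.

(ii) Use downward induction on $j$. If $0\le q_{il}\le\eta_l$ for $l>j$, then $w_{lj}\le w_{ij}$ gives
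$$0\le\lambda\sum_{j<l<i}q_{il}w_{lj}\le\lambda Sw_{ij}.$$
This bounds $m_{ij}$ and gives $0\le q_{ij}\le\eta_j$. The bounds on $P_i$ follow.

(iii) If $\lambda\sum_j|q_{Kj}|\le1/2$, then every $m_{Kj}\ge1/2$, because $w_{Kj}=1$ and $w_{lj}\le1$. In that case $\sum_j|q_{Kj}|\ge S/2$. ∎

Put $G_\lambda=\mathbb E\|\Pi_\lambda Ax\|^2$. Part (i) gives
$$\mathbb Ef(x^{(i)})-\mathbb Ef(x)=\underbrace{\frac12\sum_\lambda\lambda\sigma_\lambda^2\sum_{j<i}q_{ij}(\lambda)^2}_{\text{cost}}-\underbrace{\sum_\lambda\frac{G_\lambda}{2\lambda}\big(1-P_i(\lambda)^2\big)}_{\text{gain}}.\tag{1}$$

### A.2 Proofs of the Step Size Condition Theory

**Proof of Theorem 4.** Suppose $\lambda_1S\ge\delta$, and let $S'=\min\{S,1/\lambda_d\}$. Then $S'\ge\delta/\lambda_1$, and $\min\{1,\lambda S\}=\min\{1,\lambda S'\}$ for every eigenvalue.

Apply (1) with $i=K$. We have $1-P_K^2\le2\min\{1,\lambda S\}$, by Lemma 12(ii) if $\lambda S\le1$ and trivially otherwise. So the gain is at most $GS'$. By Cauchy–Schwarz and Lemma 12(iii),
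$$\text{cost}\ge\sum_\lambda\frac{\sigma_\lambda^2\min\{1,\lambda S'\}^2}{8K\lambda}=\frac{S'}{8K}\sum_\lambda\sigma_\lambda^2\min\Big\{\lambda S',\frac1{\lambda S'}\Big\}.$$
If $S'\ge1/\lambda_1$, the last sum is at least $\nu$. Otherwise it equals $S'N\ge\delta N/\lambda_1\ge\delta\nu$. Thus
$$\text{cost}\ge\frac{\delta\nu S'}{8K}>GS',$$
contradicting condition 1 of admissibility. Therefore $\lambda_1S<\delta$.

Assume $\eta\ne0$, and take $j$ from condition 2. By Lemma 12(i),
$$0\ge\partial_jJ=\eta_{\max}\sum_\lambda m_{Kj}^2\lambda\sigma_\lambda^2-\sum_\lambda m_{Kj}\,\lambda^2\,\mathbb E\langle\Pi_\lambda x^{(K)},\Pi_\lambda x^{(j)}\rangle .$$
Lemma 12(ii) gives $1-\delta\le m_{Kj}\le1$ and
$$0\le\lambda^2\,\mathbb E\langle\Pi_\lambda x^{(K)},\Pi_\lambda x^{(j)}\rangle=P_KP_jG_\lambda+\lambda^2\sigma_\lambda^2\sum_{l<j}q_{Kl}q_{jl}\le G_\lambda+\delta\eta_{\max}\lambda\sigma_\lambda^2 .$$
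Hence $\big((1-\delta)^2-\delta\big)\eta_{\max}N\le G$. Finally, $(1-\delta)^2-\delta\ge1-3\delta$. ∎

**Proof of Theorem 5.** At the start of each round write $x=y+z$, initially with $y=x_0$ and $z=0$. A round of $M$ executed steps updates these by
$$y^+=P_M(A)y,\qquad z^+=P_M(A)z-\sum_{j<M}q_{Mj}(A)\xi_j .$$
Let $h_\lambda=\lambda\|\Pi_\lambda z\|^2/\sigma_\lambda^2$, or its expectation in the open-loop case. Eigenspaces with $\sigma_\lambda=0$ have $\Pi_\lambda z=0$ and are omitted. Put $H=64\gamma^2/N$, and call the state *cold* if every $h_\lambda\le H$.

*Cold states have small steps.* Suppose the state is cold and $\|Ay\|\le\gamma$. Since $\sum_\lambda\lambda\sigma_\lambda^2h_\lambda\le HN=64\gamma^2$,
$$G\le(\gamma+8\gamma)^2<\frac{\nu}{160K}.$$
Theorem 4 with $\delta=1/20$ gives $\lambda_1S<1/20$ and
$$\eta_{\max}\le\frac{81\gamma^2}{0.85N}\le\bar\eta=\tfrac32H .$$
Also $0\le P_M\le1$ on the spectrum, so $\|Ay^+\|\le\gamma$. It remains to show that the state stays cold.

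Fix $\lambda$ and set
$$r=\lambda\sum_{j<M}q_{Mj}\in[0,\tfrac1{20}],\qquad s=\lambda\sum_{j<M}q_{Mj}^2\le\tfrac32rH .$$

*Open loop.* We have
$$h_\lambda^+=(1-r)^2h_\lambda+s\le H\big(1-\tfrac r2+r^2\big)\le H,$$
which closes the induction.

*Closed loop.* Let $k_\lambda\ge k$ be the dimension of the eigenspace. Given the past, $\sqrt\lambda\,\Pi_\lambda z^+/\sigma_\lambda$ is Gaussian with squared mean norm $(1-r)^2h_\lambda$ and covariance $(s/k_\lambda)I$. Put $\vartheta=k_\lambda/(12H)$ and $a=2\vartheta s/k_\lambda\le r/4$. Then
$$\log\mathbb Ee^{\vartheta h_\lambda^+}=\frac{\vartheta(1-r)^2h_\lambda}{1-a}-\frac{k_\lambda}2\log(1-a)\le\vartheta\,\frac{(1-r)^2h_\lambda+s}{1-r/4}.$$
For $r\le1/20$ we have $(1-r)^2\le(1-1.7r)(1-r/4)$ and $1.5/(1-r/4)\le1.7\cdot0.9$. So the right side is at most
$$\vartheta\big[(1-1.7r)h_\lambda+1.7r(0.9H)\big]\le\vartheta\max\{h_\lambda,0.9H\}.$$
Consequently $\mathbb Ee^{\vartheta h_\lambda^+}\le e^{\vartheta h_\lambda}+e^{0.9\vartheta H}$.

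Stop the process when it first ceases to be cold. After at most $T$ rounds, the stopped process has $\mathbb Ee^{\vartheta h_\lambda}\le(T+1)e^{0.9\vartheta H}$. Markov's inequality gives
$$\Pr(h_\lambda>H)\le(T+1)e^{-k_\lambda/120}.$$
A union bound over $\Lambda$ finishes the proof. ∎

**Proof of Corollary 6.** Cut the last round at time $T$. Write $x_0=Ru$ with $\|u\|=1$, so that $\gamma^2=\lambda_d^2R^2=2\lambda_df(x_0)$. The hypothesis on $T$ says $\lambda_dT\bar\eta\le1/4$.

While the state is cold, a round multiplies $y$ by a number in $[1-\lambda_dM\bar\eta,1]$. Hence $y_T=px_0$ with $p\ge3/4$. In the open-loop case $\mathbb Ez_T=0$, so $\mathbb Ef(x_T)\ge\frac9{16}f(x_0)$.

In the closed-loop case use the stopped process above. A round increases $\mathbb E\langle z,u\rangle^2$ by at most $\bar\eta^2\sigma_{\lambda_d}^2/k$ per executed step. Since $\lambda_d\sigma_{\lambda_d}^2\le N$,
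$$\mathbb E\langle z_T,u\rangle^2\le\frac{T\bar\eta^2\sigma_{\lambda_d}^2}{k}\le\frac{\bar\eta\,\sigma_{\lambda_d}^2}{4\lambda_dk}\le\frac{24R^2}{k}.$$
Thus $|\langle z_T,u\rangle|>R/4$ has probability at most $384/k\le1/4$. The process is stopped with probability at most $1/4$. With probability at least $1/2$, therefore, $\langle x_T,u\rangle\ge R/2$ and $f(x_T)\ge f(x_0)/4$. ∎

### A.3 Proofs of the Complexity Bounds

**Proof of Theorem 7.** Let
$$\ell=\min\big\{\lfloor\log_2\kappa\rfloor,\ \lfloor2^{-21}n_\star/K\rfloor-1\big\}\ge0 .$$
Give $A$ the eigenvalue $2^i\mu$ with multiplicity $2^{\ell-i}k$ for $0\le i<\ell$, and the eigenvalue $2^\ell\mu$ with multiplicity $(\ell+2)k$. Set $\Sigma=\sigma^2A/\operatorname{Tr}A$. Take $k$ large enough for Corollary 6 at the largest $T$ in the statement.

Every eigenspace has $\sigma_\lambda^2\ge\sigma^2/(2\ell+2)$, and the top one has $\sigma_\lambda^2\ge\sigma^2/2$. Every $u\in[\mu,2^\ell\mu]$ is within a factor of two of an eigenvalue. Hence
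$$N\ge2^{\ell-1}\mu\sigma^2,\qquad\nu\ge\frac{\sigma^2}{4(\ell+1)}.$$

Choose $x_0$ in the eigenspace of $\mu$ with $f(x_0)=16\varepsilon$, so that $\gamma^2=32\mu\varepsilon$. Since $K(\ell+1)\le2^{-21}n_\star$ and $128\cdot13000<2^{21}$, we have $K\gamma^2\le\nu/13000$. Corollary 6 gives $\mathbb Ef(x_T)\ge2\varepsilon$ for
$$T\le2^{\ell-15}n_\star\le\frac N{768\mu^2\cdot16\varepsilon}.$$
Finally, $2^\ell\ge\frac14\min\{\kappa,2^{n_\star/(2^{21}K)}\}$. ∎

**Proof of Theorem 8.** Use $\eta_t=1/(\mu(t+\kappa))\le1/L$ as a comparison schedule.

(a) From any state, an SGD step of size $\eta_t$ gives
$$\mathbb Ef(x^+)\le(1-\mu\eta_t)^2\,\mathbb Ef(x)+\eta_t^2N/2 .$$
Define $a_0=\Delta$ and $a_{t+1}=(1-\mu\eta_t)^2a_t+\eta_t^2N/2$. In each window the method does at least as well as the corresponding segment of the comparison schedule. The bound for that segment is affine and nondecreasing in the starting loss. By induction, $\mathbb Ef(x_T)\le a_T$ at multiples of $K$. The recursion reads
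$$(t+\kappa)^2a_{t+1}=(t+\kappa-1)^2a_t+\frac N{2\mu^2},$$
and summing it gives (a).

(b) It suffices to bound the comparison schedule. Its noiseless part has loss at most $\Delta\prod_{t<K}(1-\mu\eta_t)^2\le\kappa^2\Delta/K^2$. Its expected temperatures satisfy $h_0=0$ and
$$h_{t+1}=(1-\lambda\eta_t)^2h_t+\lambda\eta_t^2 .$$
We claim $h_{t+1}\le\eta_t$. This holds for $t=0$. For $t\ge1$, we have $(1-\lambda\eta_t)\eta_{t-1}\le(1-\mu\eta_t)\eta_{t-1}=\eta_t$, so
$$h_{t+1}\le(1-\lambda\eta_t)\eta_t+\lambda\eta_t^2=\eta_t .$$
The noise therefore contributes at most $\frac12\eta_{K-1}\operatorname{Tr}\Sigma\le\operatorname{Tr}\Sigma/(2\mu K)$. ∎

**Proof of Theorem 9.** Suppose $\mathbb Ef(x_t)\le C/t$ at the ends of all sufficiently late rounds. Fix $\delta\in(0,1/20]$. Since $G\to0$, Theorem 4 applies to every sufficiently late round.

If time $t$ is step $j$ of a round of length $M$, set $\tilde\eta_t=w_{Mj}\eta_j$. Let $\tilde S$ be the sum of these numbers over the round. In a late round, Lemma 12(ii) gives
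$$1-P_M^2\ge(2-\delta)(1-\delta)\lambda\tilde S,$$
and Theorem 4 gives $G\ge(1-3\delta)N\eta_{\max}$. The cost in (1) is at most $\frac N2\sum\tilde\eta_t^2$, and $\eta_{\max}\tilde S\ge\sum\tilde\eta_t^2$. So the round decreases the expected loss by at least $(\frac12-5\delta)N\sum\tilde\eta_t^2$.

Sum this from the round containing $t$ onward. For large $t$,
$$\sum_{s\ge t}\tilde\eta_s^2\le\frac{C'}{t-K},\qquad C'=\frac{2C}{(1-10\delta)N}.$$
Summing over $t\le T$ gives $\sum_{t\le T}t\,\tilde\eta_t^2\le C'\log T+O(1)$. By Cauchy–Schwarz,
$$\sum_{t\le T}\tilde\eta_t\le(\sqrt{C'}+o(1))\log T .$$

The expected loss in the eigenspace of $\lambda_d$ is always positive. Indeed, a round with $P_M(\lambda_d)=0$ has some $q_{Mj}(\lambda_d)\ne0$, and so injects noise there. Each late round multiplies this loss by at least
$$(1-\lambda_d\tilde S)^2\ge e^{-2\lambda_d\tilde S/(1-\delta)}.$$
At the end $T$ of a round it is therefore at least $T^{-2\lambda_d\sqrt{C'}/(1-\delta)-o(1)}$. Comparing with $C/T$ gives $2\lambda_d\sqrt{C'}\ge1-\delta$. Letting $\delta\to0$ yields $C\ge N/(8\lambda_d^2)$. ∎

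### A.4 Proofs for Momentum and Batch Size Rules

In both constructions, $R$ is defined by $\mu R^2/2=16\varepsilon$.

**Proof of Theorem 10.** Take $A=\operatorname{diag}(L,\mu)$, $\Sigma=\operatorname{diag}(\sigma^2,0)$ and $x_0=(0,R)$. Then $\gamma=\mu R\le\sigma/2$, because $n_\star\ge128$. Write $[a,b]=\mathbb E\,a^\top b$ and $Q_t=[v_t,Av_t]$.

Optimality of $\beta_t$ and $\alpha_t$ gives
$$[Ax_{t+1},v_t]=[Ax_{t+1},Ax_t+\xi_t]=0 .$$
Hence $[Ax_t,v_t]=0$ for all $t$, and $\mathbb Ef(x_t)-\mathbb Ef(x_{t+1})=Q_{t+1}/2$. Since $Q_{t+1}\ge\alpha_t^2L\sigma^2$,
$$\sum_t\alpha_t^2\le\frac{32\varepsilon}{L\sigma^2}.\tag{2}$$

Let $b_t$ and $u_t$ be the second coordinates of $x_t$ and $v_t$. They are deterministic, and $|b_t|\le R$ because the expected loss never increases. Subtracting two of the orthogonality relations gives $[Av_{t+1},v_t]=0$. Therefore
$$\beta_tQ_t=\alpha_t[A^2x_t,v_t]=\alpha_t[(A-LI)Ax_t,v_t]=-\alpha_t(L-\mu)\mu b_tu_t,$$
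and so
$$u_{t+1}=-\alpha_t\mu b_t\Big(1+\frac{(L-\mu)u_t^2}{Q_t}\Big).$$
The fraction is read as zero if $u_t=0$.

We claim $|u_{t+1}|\le2\gamma|\alpha_t|$. This is clear for $t=0$. If $|u_t|\le2\gamma|\alpha_{t-1}|$, the fraction is at most $4\gamma^2/\sigma^2\le1$, which closes the induction. By (2) and Cauchy–Schwarz,
$$|b_T-R|\le2R\sqrt{\frac{32T}{\kappa n_\star}}\le\frac R2 .$$
Hence $\mathbb Ef(x_T)\ge4\varepsilon$. The rule does at least as well as any single SGD step, so the proof of Theorem 8(a) applies to it. ∎

**Proof of Theorem 11.** (a) We use the interpolation formula of Riesz (1914). Every trigonometric polynomial $\tau$ of degree at most $D$ satisfies
$$\tau'(0)=D\sum_{l=1}^{2D}(-1)^{l+1}\rho_l\,\tau(\phi_l),\qquad\phi_l=\frac{(2l-1)\pi}{2D},\quad\rho_l=\frac1{4D^2\sin^2(\phi_l/2)},$$
and $\sum_l\rho_l=1$.

Take $D=2K-1$, and put $a_l=\mu+(L-\mu)\sin^2\phi_l\ge L\sin^2\phi_l$. For a polynomial $q$ of degree less than $K$, apply the formula to $\tau(\phi)=\sin\phi\cdot q(\mu+(L-\mu)\sin^2\phi)$. Cauchy–Schwarz gives
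$$q(\mu)^2\le\frac{D^2}L\sum_l\rho_la_l\,q(a_l)^2.\tag{3}$$

Let $A=\operatorname{diag}(a_1,\dots,a_{2D},\mu)$, $\Sigma=\sigma^2\operatorname{diag}(\rho_1,\dots,\rho_{2D},0)$ and $x_0=(0,\dots,0,R)$. For one round, condition on the past and set
$$E=\mathbb E\langle\nabla f(x),x^+-x\rangle,\qquad Q=\mathbb E\,(x^+-x)^\top A(x^+-x).$$
The expected change in loss is $E+Q/2$. Sufficient decrease implies $-E\ge Q/2$, so the expected loss falls by at least $c_0Q/2$. Summing over rounds, $\mathbb E\sum Q\le32\varepsilon/c_0$.

With $q=\sum_jq_j$, inequality (3) gives
$$Q\ge\sigma^2\sum_l\rho_la_l\sum_jq_j(a_l)^2\ge\frac{L\sigma^2}{D^2}\cdot\frac{q(\mu)^2}B .$$
If $T$ is the expected number of samples, Cauchy–Schwarz over rounds yields
$$\mathbb E\sum\mu|q(\mu)|\le\mu\Big(T\,\mathbb E\sum\frac{q(\mu)^2}B\Big)^{1/2}\le\Big(\frac{32D^2T}{c_0\kappa n_\star}\Big)^{1/2}\le\frac12 .$$
Each round multiplies the last coordinate by $1-\mu q(\mu)$. Its final absolute value is thus at least $R(1-\sum\mu|q(\mu)|)$, and has expectation at least $R/2$. By Jensen's inequality the expected loss is at least $4\varepsilon$.

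(b) Put $\omega=L/K^2$, and let $\mathsf T_K$ be the Chebyshev polynomial. Define $F$, of degree $K-1$, by
$$1-(\lambda+\omega)F(\lambda)=\frac{\mathsf T_K(1-2\lambda/L)}{\mathsf T_K(1+2/K^2)}.$$
Since $\mathsf T_K(1+2/K^2)\ge3$, we have $\frac23\le(\lambda+\omega)F(\lambda)\le\frac43$ on $[0,L]$.

Compare with the round $q_j=sF/B$. It multiplies the mean of each eigencoordinate by $1-s\lambda F(\lambda)$, where
$$\mu':=\frac{2\mu}{3(\mu+\omega)}\le\lambda F(\lambda)\le\frac43=:L' .$$
Its noise cost is at most $s^2N'/2$, with $N'=16\sigma^2/(9B(\mu+\omega))$. Hence, for $0\le s\le1/L'$,
$$\mathbb Ef(x^+)\le(1-s\mu')^2f(x)+s^2N'/2 .$$
This is the recursion in the proof of Theorem 8(a). Since $L'/\mu'=\kappa'$ and $N'/(2\mu'^2)=\kappa'\sigma^2/(\mu B)$, that proof gives the stated bound. ∎
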